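# Forgive and Forget: Learning Forgiving Correlated Equilibria with Polynomial Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In a forgiving correlated equilibrium, a recommendation must be optimal given everything the player has been told, including advice that she ignored. Known procedures that approach such equilibria at a polynomial rate keep a regret for each history of recommendations, and there can be exponentially many histories. The low memory procedure of Zhang (2022) avoids this cost by giving up forgiveness. We show that the trade is unnecessary. In any finite game of perfect recall, our procedure has average forgiving regret $T^{-1/2}\,\mathrm{polylog}(T)$ after $T$ timesteps, against arbitrary adaptive opponents. Its memory and its time per timestep are polynomial in the size of the game and $\log T$. The exponent $1/2$ cannot be improved even with unlimited memory.

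## 1 Introduction

An adaptive procedure explains how players might reach an equilibrium only if they could carry it out. This limits how long they may have to play, and also how much they may have to remember. In normal-form games memory is not a concern: a player following Hart and Mas-Colell (2000) keeps one number for each pair of actions.

Extensive-form games are different. Zhang (2022) introduced the forgiving correlated equilibrium, in which a player who disobeys the mediator keeps receiving advice and still wants to follow it. His main procedure keeps regrets for every infoset and every history of recommendations. A player with $m$ actions per infoset can face $m^d$ such histories even if she has only $d$ infosets. Storing just the histories that have occurred does not solve the problem, since memory then grows linearly with time. He therefore offers a low memory variation aimed at the weaker extensive-form correlated equilibrium.

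This paper asks whether forgiveness has to be paid for with memory, and shows that it does not. Consider a player with $M$ infosets, at most $m$ actions at each, and at most $d$ moves along any path. She can guarantee average forgiving regret

$$M\,(m\log T)^{O(d)}/\sqrt T$$

while storing $O(Mdm^2\log^3T)$ bits. All exponentially many incentive constraints are met, although she stores regrets for only polynomially many.

To our knowledge, no earlier procedure combines polynomial memory with any rate $T^{-c}$, $c>0$, for this regret. Morrill et al. (2021), who call the solution concept a behavioral correlated equilibrium, and Song, Mei and Bai (2022) obtain the rate $T^{-1/2}$. Both update a regret for every history of recommendations at every timestep. The swap regret algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024) have cheap timesteps, but need a number of them exponential in $1/\epsilon$ to reach error $\epsilon$. Generic low memory algorithms do not close the gap, since learning with $n$ experts against an adaptive adversary requires roughly $\sqrt n$ memory (Peng and Rubinstein, 2023). Zhang and Sandholm (2024) compute an equilibrium offline in polynomial time and ask whether polynomially many timesteps of learning suffice. That is a different question, and our number of timesteps remains exponential in $d$.

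Our procedure lets many histories share one learner. After an ignored recommendation, the player forgets the history and hands control to a copy of the procedure that started recently. This is harmless if the probability of each history fluctuates little, so we choose regret weights that keep it from fluctuating.

Several ingredients are borrowed. The on-path fixed point is of the kind used by Celli et al. (2020) and Farina et al. (2022). Running learners on dyadic intervals comes from adaptive regret (Hazan and Seshadhri, 2009; Daniely, Gonen and Shalev-Shwartz, 2015). Our weights combine Blackwell's (1956) condition with trend following in the spirit of Kapralov and Panigrahy (2011). Negative regret is used to pay for restarts, as in van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2022). The use of the Markov chain tree theorem for stability follows Anagnostides et al. (2022).

## 2 Notation

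Fix one player in a finite game of perfect recall with payoffs in $[0,1]$. Let $M,m,d$ be as above. We contract forced moves, so each action set $A(I)$ has at least two elements. Logarithms written $\log$ are to base 2.

The ancestry of an infoset $L$ is the list of the player's infoset-action pairs that lead to $L$. We write $(K,b)\prec L$ if $(K,b)$ is on this list, and $L\in Succ(K,b)$ if it is the last entry. The set $DES(I)$ consists of $I$ and its descendants among her infosets.

For a pure strategy $s$ of the player, the *signal history* $S(s,L)$ lists the actions that $s$ prescribes at the ancestors of $L$ and at $L$ itself. A *deviation plan* $\phi$ assigns an action to each infoset and signal history. It turns $s$ into the strategy $\phi(s)$ that plays $\phi(L,S(s,L))$ at $L$. We write $s|_{L\to b}$ for $s$ with its action at $L$ changed to $b$.

At timestep $t$ the player chooses $s^t$ and then learns her counterfactual payoffs. Specifically, she learns $g_t(L,c)$ for every pair $(L,c)$. This is the sum of her payoffs over the terminal nodes at which her last move was $(L,c)$, each weighted by the probability that chance and the other players play toward that node. Define

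$$v_t(L,s)=g_t(L,s(L))+\sum_{L'\in Succ(L,s(L))}v_t(L',s).$$

This is the payoff collected below $L$ if she plays to reach $L$ and then follows $s$, so it lies in $[0,1]$. The other players may react to everything that happened before timestep $t$, including the contents of her memory. They do not see her random draws at timestep $t$.

## 3 From Deviation Plans to Local Rules

**Definition 3.1** (Forgiving regret).

$$FR^T=\max_I\max_\phi\frac1T\sum_{t=1}^T\big(v_t(I,\phi(s^t))-v_t(I,s^t)\big).$$

The maximum ranges over all infosets, including those that the player's own strategy avoids. This is the counterfactual behavioral regret of Zhang and Sandholm (2024).

A signal is a forgiving correlated equilibrium if no player gains from any plan that starts at a given infoset and a given signal history there. Such a plan is a special case of $\phi$. Hence the empirical distribution of play satisfies each of the player's equilibrium inequalities up to $FR^T$.

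**Theorem 3.2.** *There is an absolute constant $C$ and, for each power of two $T\ge2$, a procedure with the following properties.*

1. *Against any opponents, with probability at least $1-\delta$,*
$$FR^T\le M\cdot\frac{(m\log T)^{Cd}+\sqrt{2\ln(1/\delta)}}{\sqrt T}.$$
2. *It stores $O(Mdm^2\log^3T)$ bits between timesteps.*
3. *Each timestep uses space and expected time polynomial in $M$, $m$, $\log T$ and the bit length of $g_t$.*

Thus error $\epsilon$ is reached, with probability $0.99$, after $(M/\epsilon)^2\,(md\log(2M/\epsilon))^{O(d)}$ timesteps. The memory needed is $\mathrm{poly}(M,m,\log(1/\epsilon))$ bits. The exponent of $T$ is optimal, because with a single infoset $FR^T$ is at least the average external regret, which can be forced to be $\Omega(T^{-1/2})$ (Cesa-Bianchi and Lugosi, 2006).

We begin with a form of the one-shot deviation principle, following Zinkevich et al. (2008) and Zhang (2022). A *rule* at $L$ is a map $\psi$ from signal histories at $L$ to $A(L)$. Its gain is

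$$\Delta_t(L,\psi,s)=v_t\big(L,s|_{L\to\psi(S(s,L))}\big)-v_t(L,s).$$

**Proposition 3.3.** $FR^T\le M\max_{L,\psi}\frac1T\sum_t\Delta_t(L,\psi,s^t)$.

*Proof.* Let $b=\phi(s)(I)$. The recursion for $v_t$ gives

$$v_t(I,\phi(s))-v_t(I,s)=\Delta_t(I,\phi(I,\cdot),s)+\sum_{L\in Succ(I,b)}\big(v_t(L,\phi(s))-v_t(L,s)\big).$$

Expanding repeatedly, the left side is the sum of $\Delta_t(L,\phi(L,\cdot),s)$ over those $L$ to which $\phi(s)$ leads from $I$. Whether it leads to $L$ is determined by $S(s,L)$. Let $\psi_L$ agree with $\phi$ on the histories for which it does, and obey on the others. The left side then equals $\sum_{L\in DES(I)}\Delta_t(L,\psi_L,s)$. ∎

If $T<\max(16,Mm^2,2^d)$, the bound in Theorem 3.2 is at least 1 for $C\ge2$, and any fixed strategy will do. We assume otherwise from now on and set $\ell=3\log T$. Then

$$\ell\ge\max(12,\;d,\;1+\log T)\qquad\text{and}\qquad e^2T\ell\le e^\ell.$$

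## 4 From Signal Histories to Blocks of Time

A *block* is a dyadic subinterval of $\{1,\dots,T\}$. The letters $G,H,J$ always denote blocks, and $H^+$ is the parent of $H$. Each timestep lies in at most $\ell$ blocks. We write $\operatorname{osc}_Gf=\max_Gf-\min_Gf$.

**Definition 4.1** (Roughness). For a function $f$ on a block $J$ of length $n$, let

$$[f]=\frac1{\sqrt n}\sum_{G\subseteq J}\sqrt{|G|}\,\operatorname{osc}_Gf.$$

Intuitively, restarting a learner on $G$ costs regret $\sqrt{|G|}$. Roughness charges this cost in proportion to the probability that moves during $G$.

We use four elementary facts:

- $[f+f']\le[f]+[f']$.
- $[ff']\le[f]+[f']$ when $f$ and $f'$ take values in $[0,1]$.
- $[f]\le[\ln f]$ when $f$ takes values in $(0,1]$.
- Adding $1/T$ to every oscillation adds at most $4\sqrt n/T\le1$ to the roughness.

### 4.1 Splitting a Probability

Let $f:J\to(0,1]$ be revealed one timestep at a time. Let $\tilde f_t$ be $f_t$ rounded down to $1+\log T$ significant bits, so that $(1-1/T)f_t\le\tilde f_t\le f_t$. For $t\in H\subseteq J$, define

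$$\mu_t(H)=\begin{cases}\min\{\tilde f_u:u\in H,\ u\le t\}&\text{if }|H|\ge2,\\ f_t&\text{if }H=\{t\},\end{cases}\qquad q_t(H)=\mu_t(H)-\mu_t(H^+),$$

with $\mu_t(J^+)=0$. We call $q$ the *splitting* of $f$.

Clearly $q_t(H)\ge0$ and $\sum_{H\ni t}q_t(H)=f_t$. Moreover, **$q_t(H)$ is nonincreasing in $t\in H$**. This is immediate for singletons and for $H=J$. Otherwise $q_t(H)=\max(0,\mu_t(H)-c)$, where $c$ is the minimum of $\tilde f$ over the part of $H^+$ before $H$, or $\infty$ if that part is empty.

**Proposition 4.2.** *Let $\lambda:J\to(0,\infty)$ satisfy $\lambda f\le1$, and put $V=1+[\lambda f]+[\ln\lambda]$.*

*(a)* $\displaystyle\sum_{H\subseteq J}\sqrt{|H|}\,\max_{t\in H}\lambda_tq_t(H)\le3V\sqrt n$.

*(b) For each $H\subseteq J$, let $p^H:H\to[0,1]$ have roughness at most $Y$. Then $F_t=\sum_{H\ni t}q_t(H)p^H_t$ satisfies $[\lambda F]\le3V(1+Y)$.*

*Proof.* Let $\theta(G)=\operatorname{osc}_G(\lambda f)+\operatorname{osc}_G\ln\lambda+1/T$, so that $\sum_G\sqrt{|G|}\,\theta(G)\le V\sqrt n$. For $t,u\in G$,

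$$\lambda_t\tilde f_u\ge(1-1/T)\frac{\lambda_t}{\lambda_u}\lambda_uf_u\ge\lambda_uf_u-1/T-\operatorname{osc}_G\ln\lambda.$$

Therefore

$$\lambda_t(f_t-\tilde f_u)\le\theta(G).\tag{1}$$

For $H\ne J$, this gives $\lambda_tq_t(H)\le\lambda_t(f_t-\mu_t(H^+))\le\theta(H^+)$. Also $\lambda_tq_t(J)\le1$. Each block has two children, so the sum in (a) is at most $(1+\sqrt2V)\sqrt n\le3V\sqrt n$.

For (b), fix $G$ with $|G|\ge2$. Put $\xi=\max_Gf-\min_G\tilde f$ and $\lambda_*=\min_G\lambda$. By (1), $\lambda_*\xi\le\theta(G)$.

For $t\in G$, the terms of $F_t$ with $H\subsetneq G$ sum to a number in $[0,f_t-\mu_t(G)]\subseteq[0,\xi]$. The functions $q(H)$ with $H\supseteq G$ are nonincreasing and sum to $\mu(G)$, so their oscillations on $G$ sum to at most $\xi$. Hence

$$\operatorname{osc}_GF\le2\xi+\sum_{H\supseteq G}\Big(\max_{t\in G}q_t(H)\Big)\operatorname{osc}_Gp^H.$$

Since $\lambda F\le1$, for $t,u\in G$ we have

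$$\lambda_tF_t-\lambda_uF_u\le\lambda_tF_t(1-\lambda_*/\lambda_t)+\lambda_*(F_t-F_u)\le\operatorname{osc}_G\ln\lambda+\lambda_*\operatorname{osc}_GF.$$

Combining these bounds,

$$\operatorname{osc}_G(\lambda F)\le3\theta(G)+\sum_{H\supseteq G}\Big(\max_{t\in H}\lambda_tq_t(H)\Big)\operatorname{osc}_Gp^H.$$

Multiply by $\sqrt{|G|}$, sum over $G$, and apply (a). ∎

### 4.2 Regret Weights of Small Roughness

We next need regret weights whose logarithms have small roughness. Ordinary exponential weights are unsuitable, since an opponent can swing them back and forth every $\sqrt n$ timesteps. Our weights bet on trends in every block. Repeated swings then make the regret very negative, and this slack lets us lower the learning rate.

The *weight rule* runs on a block $J$ of length $n$ with $N\le T$ coordinates. At timestep $t$ it outputs weights $w_t(i)$ and then receives regrets $r_t(i)\in[-1,1]$. It rounds each regret down to a multiple $\tilde r_t(i)$ of $1/T$.

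Each coordinate proceeds in its own *phases*, and we drop $i$ from the notation. The first phase has rate $\eta_0$, the power of two in $\big(\frac1{6\sqrt n},\frac1{3\sqrt n}\big]$. In a phase with rate $\eta$, let $y_G$ be $\eta$ times the sum of $\tilde r_u$ over the timesteps $u\in G$ completed so far in this phase. With $y=y_J$ and $\kappa=1/(16\ell^2)$, define

$$\Phi=y+\kappa\sum_{G\subseteq J}y_G^2,\qquad\gamma_t=1+2\kappa\sum_{G:\ t\in G\subseteq J}y_G,\qquad\bar w_t=\eta\,e^\Phi\gamma_t.$$

The output $w_t$ is $\bar w_t$ rounded to $O(\log T)$ significant bits, within a factor $e^{\pm1/T}$. If $y\le-2\ell$ after an update, the phase ends, $\eta$ is halved, and all $y_G$ are reset to zero.

**Proposition 4.3.** *As long as $\sum_iw_t(i)r_t(i)\le0$ at each timestep, the weights are positive and every coordinate $i$ satisfies the following.*

*(a) $\sum_{t\in J'}r_t(i)\le7\ell\sqrt n$ for every initial segment $J'$ of $J$.*

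*(b) $[\ln w(i)]\le10\ell^4$.*

*Proof.* A phase can end only if $\eta n\ge2\ell$, so each coordinate has at most $\ell$ phases.

We first show by induction that $\Phi\le\ell$ always holds. Suppose it has held so far. Then $y$ has stayed in $[-2\ell-1,\ell]$. Each $y_G$ is a difference of two values of $y$, so $|y_G|\le4\ell$ and $\gamma_t\in[1/2,3/2]$. In particular, the weights are positive.

The next update changes $\Phi$ by $\eta\gamma_t\tilde r_t$ plus a number in $[0,\eta^2]$. This change is at most $2\eta\le1$ in absolute value. Using $e^x\le1+x+x^2$ for $|x|\le1$, the new value of $e^\Phi$ is at most

$$e^\Phi(1+5\eta_0^2)+\bar w_t\tilde r_t.$$

We have $\sum_iw_t(i)\tilde r_t(i)\le0$ and $|w_t-\bar w_t|\le e^\Phi/T$. So the update multiplies $\sum_ie^{\Phi_i}$ by at most $1+5\eta_0^2+1/T\le1+2/n$. Each start of a phase adds at most 1 to this sum. The sum is therefore at most $e^2N\ell\le e^\ell$, which completes the induction. It also follows that

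$$\sum_Gy_G^2=(\Phi-y)/\kappa\le64\ell^3.\tag{2}$$

For (a), the sum of the $\tilde r_t$ during the first phase is at most $\ell/\eta_0\le6\ell\sqrt n$. A later phase with rate $\eta$ contributes at most $\ell/\eta$. The phase before it contributed at most $-2\ell/(2\eta)$, and all earlier phases contributed negative amounts. Rounding adds at most 1.

For (b), first consider blocks that meet two or more phases. The entire range of $\ln\bar w$ has length at most $5\ell$, and there are at most $\ell$ such blocks of each length. They contribute at most $18\ell^2$ to $[\ln\bar w]$.

Now let $G$ lie inside one phase. Let $o=\operatorname{osc}_Gy\le4\ell$, and let $Q(G)$ be the sum over $H\subseteq G$ of the final value of $y_H^2$ in that phase. Every subinterval of $G$ is a disjoint union of at most $2\ell$ blocks, so Cauchy–Schwarz gives $o\le\sqrt{2\ell Q(G)}$. As $t$ ranges over $G$:

- $y_H$ is constant if $H$ is disjoint from $G$;
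- $y_H^2$ oscillates by at most $8\ell o$ for each of the at most $\ell$ blocks $H\supseteq G$;
- $\sum_{H\subsetneq G}y_H^2$ stays in $[0,Q(G)+\ell o^2]$;
- $\gamma_t$ oscillates by at most $4\kappa\ell o$, so $\ln\gamma_t$ oscillates by at most $o/4$.

Together with (2), these give

$$\operatorname{osc}_G\ln\bar w\le2o+\kappa Q(G)\le4\sqrt{\ell Q(G)}.$$

By (2) again, the values $Q(G)$ for blocks of a given length sum to at most $64\ell^4$ over all phases. By Cauchy–Schwarz, each length contributes at most $32\ell^{5/2}$ to $[\ln\bar w]$. Rounding the weights adds at most 2. The total is at most $18\ell^2+32\ell^{7/2}+2\le10\ell^4$. ∎

## 5 Main Procedure

### 5.1 Procedure

For every infoset $I$ and block $J$, the player runs a *copy* $(I,J)$ during $J$ and then discards it. The copy plays on $DES(I)$. Within a copy, ancestries and signal histories are taken to start at $I$. The *relative depth* of $L$ is its number of ancestors in $DES(I)$.

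Each copy runs the weight rule on $J$, with one coordinate $(K,a,b)$ for each $K\in DES(I)$ and each pair of distinct actions $a,b\in A(K)$. We omit the subscript $t$ when it is clear.

**Part 1: on-path probabilities.** The copy computes numbers $x(L,c)=x^{I,J}_t(L,c)$ for $L\in DES(I)$. These will be the probabilities that its recommendations lead from $I$ to $L$ and then prescribe $c$. Copies rooted at deeper infosets are processed first. Within a copy, ancestors are processed before descendants.

Let $q^{K,a}$ be the splitting of $t\mapsto x_t(K,a)$ on $J$. Suppose $(K,b)\prec L$ and $a\ne b$. Let $K'$ be the member of $Succ(K,b)$ with $L\in DES(K')$, and put

$$z(K,a;L,c)=\sum_{H:\ t\in H\subseteq J}q^{K,a}_t(H)\,x_t^{K',H}(L,c).$$

For $L\ne I$, define

$$W(L)=\sum_{(K,b)\prec L}\ \sum_{b'\ne b}w(K,b,b'),\qquad\sigma(L,c)=\sum_{(K,b)\prec L}\ \sum_{a\ne b}\frac{w(K,a,b)}{W(L)}\,z(K,a;L,c).$$

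At the root, let $W(I)=0$ and let $\sigma(I,\cdot)$ be a point mass on a fixed action.

For $c'\in A(L)$, consider the continuous-time Markov chain on $A(L)$ that moves from $a$ to $b$ at rate $w(L,a,b)+W(L)\mathbf 1(b=c')$. Let $P_L(c',\cdot)$ be its stationary distribution, and set

$$x(L,c)=\sum_{c'}\sigma(L,c')\,P_L(c',c).$$

**Part 2: drawing a strategy.** At each infoset $I$ without ancestors, the copy $(I,\{1,\dots,T\})$ is put in charge. The copy in charge at an infoset $K$ does the following, using its own $x$ and $q$.

- It recommends $a$ with probability proportional to $x(K,a)$.
- It stays in charge at the infosets of $Succ(K,a)$.
- For each $b\ne a$ and $K'\in Succ(K,b)$, it draws a block $H\ni t$ with probability $q^{K,a}_t(H)/x(K,a)$ and puts the copy $(K',H)$ in charge at $K'$.

All draws use fresh randomness. The result is the complete pure strategy $s^t$. A *draw from* $(I,J)$ means the result of this process on $DES(I)$ when $(I,J)$ starts in charge.

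**Part 3: updating.** After seeing $g_t$, every living copy, whether or not it was used, gives its weight rule the regrets

$$\begin{aligned}r(K,a,b)={}&x(K,a)\big(g_t(K,b)-g_t(K,a)\big)\\&+\sum_{L\succ(K,b)}\sum_cz(K,a;L,c)\,g_t(L,c)-\sum_{L\succ(K,a)}\sum_cx(L,c)\,g_t(L,c).\end{aligned}$$

### 5.2 Intuition

A copy tracks regrets only for signal histories that agree with the path taken. At the first disagreement it hands over to another copy, which is not told why it was called. Exponentially many histories may therefore share one copy.

The shared copy has low regret on every initial segment of its block. It therefore has low regret under any nonincreasing weighting of that block, and the splitting ensures that each history uses it with a nonincreasing probability.

There is one complication. The value of deviating from $a$ to $b$ depends on the advice that follows, and that advice depends on $a$. The term $\sigma$ feeds this off-path advice back into on-path play, which restores Blackwell's condition. It also passes the roughness of the shared copies to their callers, so we must bound roughness recursively.

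### 5.3 Proof of Convergence

**Proposition 5.1.** *In every copy and at every timestep:*

*(a) $x(L,c)$ is positive, and equals the probability that a draw from the copy leads from $I$ to $L$ and prescribes $c$ there.*

*(b) $r(K,a,b)$ is the expectation, over a draw $s$ from the copy, of*
$$\mathbf 1(s\text{ leads from }I\text{ to }K,\ s(K)=a)\,\big(v_t(K,s|_{K\to b})-v_t(K,s)\big).$$

*(c) $\sum_{K,a,b}w(K,a,b)\,r(K,a,b)=0$.*

*Proof.* We use induction on time and, within a timestep, on the order of Part 1. Proposition 4.3 keeps the weights positive, so each $P_L$ is well defined and has positive entries. Stationarity says that

$$\sum_{a\ne c}P_L(c',a)w(L,a,c)+W(L)\mathbf 1(c=c')=P_L(c',c)\Big(W(L)+\sum_{b\ne c}w(L,c,b)\Big).\tag{3}$$

Multiplying by $\sigma(L,c')$ and summing over $c'$ gives

$$\sum_{a\ne c}x(L,a)w(L,a,c)+W(L)\sigma(L,c)=x(L,c)\Big(W(L)+\sum_{b\ne c}w(L,c,b)\Big).\tag{4}$$

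Let $L'\in Succ(L,c)$. By (a) for the deeper copies, the sum $\sum_{c'}z(K,a;L',c')$ equals $x(L,a)$ when $K=L$. It equals $z(K,a;L,c)$ when $K$ is an ancestor of $L$. Hence $W(L')\sum_{c'}\sigma(L',c')$ is the left side of (4). The right side of (4) is $x(L,c)W(L')$. Thus

$$\sum_{c'}x(L',c')=\sum_{c'}\sigma(L',c')=x(L,c).$$

Since $\sum_cx(I,c)=1$, and the copy stays in charge along the path it recommends, (a) follows.

By Part 2, $z(K,a;L,c)$ is the probability of the following event: the draw leads to $K$ and prescribes $a$ there, and it also leads from $K'$ to $L$ and prescribes $c$ there. Expanding $v_t$ in terms of $g_t$ gives (b). In particular, $|r(K,a,b)|\le1$.

Finally, the coefficient of $g_t(L,c)$ in the sum in (c) is the left side of (4) minus its right side. ∎

We now bound roughness. We use the Markov chain tree theorem (Anantharam and Tsoucas, 1989). It states that, in a finite irreducible chain, the stationary probability of a state $c$ is proportional to the sum, over spanning trees directed toward $c$, of the product of the rates on the tree's edges.

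**Proposition 5.2.** *Let $\Gamma=640m^6\ell^5$. In every copy, if $L$ has relative depth $j$, then $1+[x(L,c)]\le\Gamma^{j+1}$.*

*Proof.* Let $\omega(G)$ be the sum of $\operatorname{osc}_G\ln w$ over all of the copy's coordinates at $L$ and its ancestors. There are at most $dm^2$ of these, so Proposition 4.3 gives

$$\frac1{\sqrt n}\sum_G\sqrt{|G|}\,\omega(G)\le\Omega:=10m^2\ell^5.$$

The logarithm of any nonempty sum of these weights oscillates on $G$ by at most $\omega(G)$. By the tree theorem, an entry of $P_K$ is a ratio of two sums of products of fewer than $m$ rates. So, for $K$ equal to $L$ or an ancestor of $L$,

$$[\ln P_K(c',c)]\le2m\Omega.$$

Let $X_j$ be the largest value of $[\sigma(L,c)]$ over all copies, all $L$ of relative depth $j$, and all $c$. Set $U=4m^2\Omega$ and $Z_j=mX_j+U$. Then $Z_0=U$, and the definition of $x$ gives

$$1+[x(L,c)]\le1+m(X_j+2m\Omega)\le Z_j.\tag{5}$$

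Let $j\ge1$, and consider one term $\lambda\,z(K,a;L,c)$ of $\sigma(L,c)$. Here $\lambda=w(K,a,b)/W(L)$ and $K$ has some relative depth $i<j$. We have $[\ln\lambda]\le2\Omega$. Equation (3), applied at $K$ with $c=b$, gives

$$P_K(c',a)\,w(K,a,b)\le W(K)+\sum_{b'\ne b}w(K,b,b')\le W(L).$$

So $\lambda P_K(c',a)\le1$. It follows that

$$\lambda\,x(K,a)=\sum_{c'}\sigma(K,c')\cdot\lambda P_K(c',a)$$

is at most 1 and has roughness at most $m(X_i+(2m+2)\Omega)$.

Now apply Proposition 4.2(b) with $f=x(K,a)$ and $p^H=x^{K',H}(L,c)$. The bounds just obtained give $V\le Z_i$. In the copies rooted at $K'$, the infoset $L$ has relative depth $j-1-i$, so (5) allows $1+Y=Z_{j-1-i}$. The term therefore has roughness at most $3Z_iZ_{j-1-i}$.

There are fewer than $m$ terms for each $i$. Hence

$$Z_j\le U+3m^2\sum_{i<j}Z_iZ_{j-1-i}\le4m^2\sum_{i<j}Z_iZ_{j-1-i}.$$

This is the Catalan recursion, and the $j$-th Catalan number is at most $4^j$. So $Z_j\le4^j(4m^2)^jU^{j+1}\le\Gamma^{j+1}$. ∎

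**Proposition 5.3.** *Let $B_j=7m\ell\,(6m\Gamma)^j$. Consider a copy $(I,J)$, an infoset $L$ of relative depth $j$, a rule $\psi$ at $L$, and an initial segment $J'$ of $J$. For every payoff sequence,*

$$\sum_{t\in J'}\mathbb E\,\Delta_t(L,\psi,s)\le B_j\sqrt{|J|},$$

*where each expectation is over a draw $s$ from the copy at timestep $t$.*

*Proof.* We use induction on $j$, and divide the draws according to their first disagreement with the ancestry of $L$.

If there is no disagreement, the signal history is determined by $a=s(L)$. By Proposition 5.1(b), these draws contribute $\sum_a\sum_{t\in J'}r_t(L,a,\psi(a))$, where terms with $\psi(a)=a$ are zero. This is at most $7m\ell\sqrt{|J|}$ by Proposition 4.3. This settles the case $j=0$.

Suppose instead that the first disagreement is at $K$, of relative depth $i$, where $s(K)=a$ but the ancestry takes $b\ne a$. This fixes the signal history through $K$. So $\psi$ induces a rule $\psi'$ on the signal histories that start at the next infoset $K'$ on the way to $L$.

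The probability that this disagreement occurs and control passes to $(K',H)$ is $q^{K,a}_t(H)$. Conditional on that event, the strategy on $DES(K')$ is a draw from $(K',H)$. Let $D_t^H$ be the expected gain of $\psi'$ under such a draw. The contribution of $(K,a)$ is then

$$\sum_{H\subseteq J}\ \sum_{t\in H\cap J'}q^{K,a}_t(H)\,D_t^H.$$

By induction, every initial partial sum of $D^H$ is at most $B_{j-1-i}\sqrt{|H|}$. Since $q^{K,a}(H)$ is nonnegative and nonincreasing, summation by parts bounds the inner sum by

$$B_{j-1-i}\sqrt{|H|}\,\max_{t\in H}q_t^{K,a}(H).$$

Proposition 4.2(a) with $\lambda=1$, together with Proposition 5.2, now bounds the contribution by $3\Gamma^{i+1}B_{j-1-i}\sqrt{|J|}$.

Adding all cases, the coefficient of $\sqrt{|J|}$ is at most

$$7m\ell+3m\sum_{i<j}\Gamma^{i+1}B_{j-1-i}\le7m\ell+\frac{3m}{6m-1}B_j\le B_j.\qquad∎$$

*Proof of Theorem 3.2, part 1.* The state of every copy is a deterministic function of the past payoffs. Proposition 5.3 therefore holds along every realized history, however the opponents adapt. Apply it to the top-level copies, noting that $B_{d-1}=(m\log T)^{O(d)}$.

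For fixed $L$ and $\psi$, the gains $\Delta_t(L,\psi,s^t)$ lie in $[-1,1]$. Their conditional means, given the past and $g_t$, are the expectations in Proposition 5.3. There are at most $Mm^{m^d}$ pairs $(L,\psi)$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ every pair satisfies

$$\sum_t\Delta_t(L,\psi,s^t)\le B_{d-1}\sqrt T+\sqrt{2T\big(m^d\ln m+\ln M+\ln(1/\delta)\big)}.$$

Since $M\le T$, Proposition 3.3 gives the stated bound. ∎

### 5.4 Memory Usage

We now prove parts 2 and 3 of Theorem 3.2. At most $\ell$ copies are alive at each infoset, and there are at most $Md$ pairs $(I,K)$ with $K\in DES(I)$. So at most $Mdm^2\ell$ weight coordinates are alive.

Each coordinate stores its rate, the values $y_G$ for the at most $\ell$ current blocks, and the sum of $y_G^2$ over finished blocks. These numbers are multiples of $\eta/T$ or of $(\eta/T)^2$, and each takes $O(\ell)$ bits.

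The splittings store at most $Mdm\ell^2$ running minima, each with $O(\ell)$ significant bits. All weights lie between $e^{-O(\ell)}$ and $e^{O(\ell)}$. The tree theorem then gives $P_L(c',c)\ge e^{-O(m\ell)}$, and hence $x(L,c)\ge e^{-O(dm\ell)}$. So the exponent of each minimum also fits in $O(\ell)$ bits. Apart from the clock, nothing else is kept, and the total is $O(Mdm^2\ell^3)$ bits.

Within a timestep, Parts 1 and 3 can be carried out in exact rational arithmetic. Let $\Pi$ be a common denominator for all entries of the matrices $P_L$, all ratios $w(K,a,b)/W(L)$, and all possible rounded values $\tilde f$. It has polynomially many bits.

By induction, $x(L,c)$ at relative depth $j$ has a denominator dividing $\Pi^{3j+1}$. The case $j=0$ is immediate. For $j\ge1$, each term of $x(L,c)$ is a product of an entry of $P_L$, a ratio of weights, a splitting value from relative depth $i$, and a probability from relative depth $j-1-i$. Their exponents add up to

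$$1+1+(3i+1)+\big(3(j-1-i)+1\big)=3j+1.$$

All numbers thus have polynomial length. The draws in Part 2 can be made by rejection sampling in polynomial space and expected polynomial time. ∎

### 5.5 Unknown Horizon

**Corollary 5.4.** *Suppose each player restarts the procedure on epochs of lengths $2,4,8,\dots$. Almost surely, each player's forgiving regret is at most $M(m\log T)^{O(d)}/\sqrt T$ for all large $T$. The empirical distribution of play converges almost surely to the set of forgiving correlated equilibria.*

*Proof.* Proposition 5.3 holds on initial segments, and the gains of a fixed rule add across epochs. The finitely many short epochs excluded in Section 3 contribute a bounded amount. The square roots of the epoch lengths sum to $O(\sqrt T)$. Apply the concentration bound above at each $T$ with $\delta=T^{-2}$, then the Borel–Cantelli lemma and Proposition 3.3.

Every limit point of the empirical distributions therefore satisfies all the equilibrium inequalities. Compactness gives convergence to the set. ∎

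Relative to the procedures with exponential memory, our bound has $(m\log T)^{O(d)}$ in place of $m^{O(d)}$. We do not know whether polynomial memory also suffices for the latter.

## References

Anagnostides, I., C. Daskalakis, G. Farina, M. Fishelson, N. Golowich and T. Sandholm (2022). Near-optimal no-regret learning for correlated equilibria in multi-player general-sum games. *STOC*.

Anantharam, V. and P. Tsoucas (1989). A proof of the Markov chain tree theorem. *Statistics & Probability Letters* 8.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6.

Celli, A., A. Marchesi, G. Farina and N. Gatti (2020). No-regret learning dynamics for extensive-form correlated equilibrium. *NeurIPS*.

Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Dagan, Y., C. Daskalakis, M. Fishelson and N. Golowich (2024). From external to swap regret 2.0. *STOC*.

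Daniely, A., A. Gonen and S. Shalev-Shwartz (2015). Strongly adaptive online learning. *ICML*.

Farina, G., A. Celli, A. Marchesi and N. Gatti (2022). Simple uncoupled no-regret learning dynamics for extensive-form correlated equilibrium. *Journal of the ACM* 69.

Hart, S. and A. Mas-Colell (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68.

Hazan, E. and C. Seshadhri (2009). Efficient learning algorithms for changing environments. *ICML*.

van der Hoeven, D., N. Zhivotovskiy and N. Cesa-Bianchi (2022). A regret-variance trade-off in online learning. arXiv:2206.02656.

Kapralov, M. and R. Panigrahy (2011). Prediction strategies without loss. *NeurIPS*.

Morrill, D., R. D'Orazio, M. Lanctot, J. Wright, M. Bowling and A. Greenwald (2021). Efficient deviation types and learning for hindsight rationality in extensive-form games. *ICML*. Corrections in arXiv:2205.12031.

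Peng, B. and A. Rubinstein (2023). Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.

Peng, B. and A. Rubinstein (2024). Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*.

Song, Z., S. Mei and Y. Bai (2022). Sample-efficient learning of correlated equilibria in extensive-form games. arXiv:2205.07223.

Zhang, B. H. and T. Sandholm (2024). On the outcome equivalence of extensive-form and behavioral correlated equilibria. *AAAI*.

Zhang, H. (2022). A simple adaptive procedure converging to forgiving correlated equilibria. arXiv:2207.06548.

Zinkevich, M., M. Johanson, M. Bowling and C. Piccione (2008). Regret minimization in games with incomplete information. *Advances in Neural Information Processing Systems* 20.
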